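# The Price of Symmetry Breaking in Arcflow and One-Cut Models for One-Dimensional Cutting Stock Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arcflow and one-cut models of the one-dimensional cutting stock problem usually represent a cutting pattern by several different solutions. We ask whether this symmetry can always be removed while keeping a small model small. We consider all exact models made of cut variables, balance equations and demand constraints, without further side constraints. We construct instances with $m$ item lengths and stock length $L=2^{\Theta(m)}$ that have an arcflow model with $O(m^2)$ arcs. Every model of the class for these instances has $2^{\Omega(m)}$ variables or represents some pattern by $2^{\Omega(m)}$ solutions. Together with a matching upper bound, this shows that a symmetry-free replacement for an arcflow model with $s$ arcs needs $2^{\Theta(\sqrt s)}$ variables in the worst case. A second family, with at most $k$ pieces per roll, has arcflow models and symmetry-free one-cut models of polynomial size, whereas its symmetry-free arcflow models need $(m/k)^{\Omega(k)}$ arcs.

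**Key words:** Cutting and Packing, Cutting Stock Problem, Arcflow Model, One-Cut Model, Symmetry, Lower Bounds

## 1 Introduction and Preliminaries

In the one-dimensional cutting stock problem, $b_i$ pieces of length $l_i$ ($i=1,\dots,m$) have to be cut from as few rolls of length $L$ as possible. The lengths are distinct positive integers smaller than $L$. The demands enter the models below only through the right-hand side, so we write an instance as $E=(m,l,L)$.

A *pattern* is a vector $a\in\mathbb Z_+^m$ with $l^\top a\le L$. It is *maximal* if no further piece fits, and *zero-waste* if $l^\top a=L$. We identify vectors in $\mathbb Z_+^m$ with multisets of pieces.

The standard model of Gilmore and Gomory [7] has one variable per maximal pattern. The arcflow model [16] and the one-cut model [6] avoid this enumeration by assembling patterns from single cuts. In return, the same pattern can be assembled in many ways. Valério de Carvalho [17] named this symmetry as an obstacle to solving one-cut models with integer programming software.

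Martinovic, Scheithauer and Valério de Carvalho [12] reduced both models and showed that their reduced versions differ by exactly $m$ variables and $m$ constraints. They also observed that equivalent paths survive their ordering rule [12, Remark 2]. A graph with one layer per item length, in the spirit of [4], has no equivalent paths and $O(mL)$ arcs. Other techniques, such as graph compression [3] and reflection [5], aim at making the model small. This raises the question of whether both goals can be reached at once: *if an instance has a small model, does it also have a small model without symmetry?*

We show that the answer is negative and determine the worst-case loss. Our results concern the exact cut-based models defined in Section 2, which include pattern-based, arcflow and one-cut models.

- There are instances with an arcflow model of $O(m^2)$ arcs for which every exact cut-based model has exponentially many variables, or exponentially many solutions for a single pattern (Theorem 10). Thus even a partial removal of symmetry can be exponentially expensive.
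- The worst-case size of a symmetry-free replacement for an arcflow model with $s$ arcs is $2^{\Theta(\sqrt s)}$ (Corollary 11). Up to the constant in the exponent, nothing improves on listing all patterns.
- Symmetry-free one-cut models can be exponentially smaller than symmetry-free arcflow models, even when an ordinary arcflow model is small (Theorem 13). Here both parts of a cut may be cut further, and several types of intermediate pieces may have the same length.

Exponential costs of unambiguity or of exact counting are known for finite automata [10], decomposable Boolean circuits [2] and monotone arithmetic circuits [9]. These results do not settle our question, for two reasons. First, our sets must be described by a single knapsack inequality. Second, a solution of a one-cut model only records how often each cut is used, so many different cutting trees may belong to one solution. Lower bounds for arbitrary linear formulations of knapsack polytopes [14, 15] do not settle it either, since they concern instances that have no small model at all.

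We use three established tools: the encoding of equations in the digits of item lengths (see, e.g., [15]), the balanced decomposition of trees familiar from monotone circuit complexity [8], and Marton's coupling argument [13].

Section 2 defines the models and proves the upper bound. Section 3 constructs the instances, and Section 4 contains the main lower bound. In Section 5 we compare symmetry-free arcflow and one-cut models.

## 2 Cut-Based Models and Their Symmetry

A cut-based model has a finite set of *types*: the $m$ items and a set $\mathcal U$ of *intermediate types*, which contains the stock roll $u_0$. It also has a finite set of *cuts*. A cut $\gamma$ replaces one piece of an intermediate type $\operatorname{in}(\gamma)$ by a finite, possibly empty, multiset of *outputs*, containing $n_\gamma(u)$ pieces of type $u$. We require acyclicity: no type can be obtained from itself by a nonempty sequence of cuts.

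**Cut-Based Model**

$$
\begin{aligned}
z\to\min\quad\text{s.t.}\quad
\sum_{\gamma:\,\operatorname{in}(\gamma)=u}y_\gamma&=z\cdot[u=u_0]+\sum_\gamma n_\gamma(u)\,y_\gamma, && u\in\mathcal U, &&(1)\\
\sum_\gamma n_\gamma(i)\,y_\gamma&\ge b_i, && i=1,\dots,m, &&(2)\\
z,\ y_\gamma&\in\mathbb Z_+ .
\end{aligned}
$$

The *size* of the model is the number of cut variables. We distinguish two subclasses.

- In a *one-cut model*, every cut has at most two outputs.
- In an *arcflow model*, every cut has at most one item and at most one intermediate type among its outputs. The intermediate types are then the vertices of an acyclic graph, and the cuts are its arcs. A cut without an intermediate output is an arc into the sink.

The standard model is the case $\mathcal U=\{u_0\}$. The models of [6, 12, 16] take the above form once variables for delivered and discarded pieces are written explicitly.

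A *cutting tree* of type $u$ starts with one piece of type $u$ and applies a cut to every intermediate piece that arises. Its *yield* is the multiset of items obtained. A *plan* is a cutting tree of type $u_0$. By processing the types in topological order, one sees that the integer solutions of (1) are precisely the vectors of cut counts of collections of $z$ plans. For $z=1$ we speak of *one-roll solutions*.

A model is *valid* if the yield of every plan is a pattern. It is *exact* if, in addition, every maximal pattern is the yield of a plan. Exactness is equivalent to having the same integer optimum as the standard model for all $b\in\mathbb Z_+^m$.

The *multiplicity* of a pattern is the number of one-roll solutions that yield it. A model is *symmetry-free* if no multiplicity exceeds one.

**Remark 1.** In an arcflow model, a one-roll solution is a path and determines its plan. In a one-cut model, a type may occur twice in a plan, and exchanging the two subtrees does not change the solution. We do not count such plans as symmetric, because a solver cannot distinguish them. This convention makes our lower bounds stronger.

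**Proposition 2.** *If an instance has an exact arcflow model of size $s$, then it has an exact symmetry-free arcflow model of size at most $s\cdot\exp(2\sqrt{2s})$.*

*Proof.* Some maximal pattern contains $\lfloor L/l_i\rfloor$ copies of item $i$. Its path uses that many different arcs carrying $i$. Hence
$$s\ge\sum_i\lfloor L/l_i\rfloor\ge\frac12\sum_i L/l_i .$$
For $x>0$ we have $(1-\exp(-x))^{-1}\le1+1/x\le\exp(1/x)$. For any $\lambda>0$, the number of patterns is therefore at most
$$
\sum_{a\in\mathbb Z_+^m}\exp\bigl(\lambda-\lambda\, l^\top a/L\bigr)
=\exp(\lambda)\prod_i\bigl(1-\exp(-\lambda l_i/L)\bigr)^{-1}
\le\exp(\lambda+2s/\lambda).
$$
Choose $\lambda=\sqrt{2s}$ and use a separate path, with at most $s$ arcs, for every maximal pattern. ∎

## 3 Two Families of Instances with Small Arcflow Models

There is a constant $\eta>0$ such that, for every sufficiently large even $n$, some simple cubic graph $\Gamma$ on $n$ vertices satisfies
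$$|\delta(U)|\ge\eta n\qquad\text{whenever } n/3\le|U|\le 2n/3. \tag{3}$$
Here $\delta(U)$ is the set of edges with exactly one end in $U$. This follows from the fact that the isoperimetric number of almost all cubic graphs is bounded away from zero [1]. We fix such a graph, order its edges, and orient each edge from a *tail* to a *head*.

We define instances $E_n$ and, for integers $q\ge10$, instances $E_{n,q}$. Both use a set $C$ of *colours* and a set $P$ of *indices*:

- for $E_n$, let $C=\{1,2\}$ and $P=\{1,2,3\}$;
- for $E_{n,q}$, let $C=P=\{1,\dots,q\}$.

For each vertex $v$ and each colouring $\sigma$ of its three edges, there is a *vertex item* $(v,\sigma)$. For each edge $e$, there are *edge items* $(e,c,p,+)$ and $(e,c,p,-)$, where $c\in C$ and $p\in P$. The *$e$-part* of a multiset is its restriction to the edge items of $e$.

Fix an edge $e$ and a multiset of items. Let $x^\pm_{cp}$ be the number of copies of $(e,c,p,\pm)$. Let $\alpha_c$ and $\beta_c$ count the vertex items of the tail and of the head, respectively, that give colour $c$ to $e$. The *local equations* of $e$ are, for all $c\in C$ and $p\in P$,
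$$
\begin{aligned}
E_n:&\qquad x^+_{cp}+x^-_{cp}-\alpha_c-\beta_c=0, &&\sum_{p'}x^+_{cp'}-\alpha_c-2\beta_c=0, &&(4)\\
E_{n,q}:&\qquad x^+_{cp}-x^-_{cp}=0, &&\sum_{p'}x^+_{cp'}-\alpha_c-\beta_c=0. &&(5)
\end{aligned}
$$
Their left-hand sides are called the *local forms* of $e$.

Next we define *tail blocks* $A_e(c,p)$ and *head blocks* $B_e(c,p)$.

- In $E_n$, the block $A_e(c,p)$ consists of $(e,c,p,+)$ and the two items $(e,c,p',-)$ with $p'\ne p$. The block $B_e(c,p)$ is obtained from it by reversing all signs.
- In $E_{n,q}$, both blocks consist of $(e,c,p,+)$ and $(e,c,p,-)$.

**Lemma 3.** *Suppose a multiset contains at most one vertex item for each end of $e$. It satisfies the local equations of $e$ if and only if its $e$-part consists of one block for each end that is present: a tail block for the tail and a head block for the head, each in the colour which that end gives to $e$.*

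*Proof.* For (5) this is immediate. For (4), fix $c$. The vector $x^+=(x^+_{cp})_{p}$ determines $x^-$, has entries between $0$ and $\alpha_c+\beta_c$, and has sum $\alpha_c+2\beta_c$. Let $\mathbf 1_p$ denote a unit vector and $\mathbf 1=(1,1,1)$.

For $(\alpha_c,\beta_c)=(0,0)$, $(1,0)$ and $(0,1)$, the solutions are $0$, the vectors $\mathbf 1_p$, and the vectors $\mathbf 1-\mathbf 1_p$, respectively. For $(1,1)$, they are $\mathbf 1$ and the permutations of $(2,1,0)$, that is, the vectors
$$x^+=\mathbf 1+\mathbf 1_p-\mathbf 1_{p'}. \tag{6}$$
These correspond to $A_e(c,p)+B_e(c,p')$. ∎

The seven points in (6) are the corners and the centre of a hexagon. The centre arises from three different pairs $(p,p')$. This will be the source of symmetry in $E_n$.

It remains to choose the lengths. The items of one vertex, or of one edge, form a *slot*. Each slot has a *target*: $1$ for a vertex, $6$ for an edge of $E_n$, and $4$ for an edge of $E_{n,q}$. Let $k$ be the sum of the targets. Then
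$$E_n:\ m=26n,\ k=10n;\qquad\qquad E_{n,q}:\ m=n(q^3+3q^2),\ k=7n.$$

We arrange the slots in a row and append empty slots with target $0$ until their number $T<5n$ is a power of two. Repeated halving of the row gives the *dyadic intervals*. The *count defect* of such an interval is the number of pieces in its slots minus the sum of their targets.

Let $\varphi_1,\dots,\varphi_R$ list first the count defects, by decreasing interval length and from left to right, and then the local forms, edge by edge. These are integral affine functions whose linear coefficients have absolute value at most $2$.

**Lemma 4.** *There are distinct positive integer lengths $l_i<L$, with $\log L=\Theta(R)$, such that the following holds for every $a\in\mathbb Z_+^m$. The number $l^\top a-L$ is zero if all $\varphi_t(a)$ vanish, and otherwise it has the sign of the first nonzero $\varphi_t(a)$.*

*Proof.* Let $j_t$ be the interval length if $\varphi_t$ is a count defect, and let $j_t=1$ otherwise. Put $W_R=1$ and $W_t=200j_tW_{t+1}$. Define $l$ and $L$ by the identity
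$$l^\top a-L=\sum_tW_t\,\varphi_t(a).$$
We have $\sum_{t'>t}W_{t'}\le2W_{t+1}$, so $l_i\ge W_1-4W_2>0$. Different items have different coefficient vectors, and the first differing coefficient outweighs all later ones. Hence the lengths are distinct.

Suppose $a$ has at most $k+1$ pieces, and let $\varphi_t(a)$ be its first nonzero value. Every dyadic interval of length at most $j_t$ contains at most $12j_t$ pieces. For $t=1$ this follows from $k+1\le12T$. For $t>1$ it holds because all intervals of length $2j_t$ meet their targets.

A local form involves three slots. Consequently $|\varphi_{t'}(a)|\le72j_t$ for all $t'>t$, and
$$\Bigl|\sum_{t'>t}W_{t'}\varphi_{t'}(a)\Bigr|\le144j_tW_{t+1}<W_t .$$
This proves the assertion for such $a$, and in particular $l_i<L$. A larger multiset contains $k+1$ pieces, which already exceed $L$.

Finally, $kW_1\le L\le2kW_1$ and
$$\log W_1=\Theta(R)+\sum_{j=1,2,4,\dots,T}\frac Tj\log j=\Theta(R).$$
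∎

This completes the definition of the instances. Every pattern has at most $k$ pieces. The zero-waste patterns are exactly the multisets that meet all targets and satisfy all local equations. For $E_n$ we have $L=2^{\Theta(m)}$.

**Proposition 5.** *The instance $E_n$ has an exact arcflow model of size $O(m^2)$, and $E_{n,q}$ has one of size $O(m^6)$. The implied constants are absolute.*

*Proof.* We divide all patterns into disjoint classes according to their first nonzero $\varphi_t$, which is negative. We build one graph for each class and join these graphs to a common source.

*Case 1: the first nonzero value is a count defect of an interval of length $j$.* For $j<T$, this means that all intervals of length $2j$ meet their targets, and that the first interval of length $j$ which misses its target has too few pieces.

The graph runs through the items in slot order. A vertex records the current item, the number of pieces chosen in the current interval of length $2j$, and whether the deficit has already occurred. An arc either adds a copy of the current item or moves on to the next item. At the ends of intervals, we omit moves that violate the stated conditions. For $j=T$, it suffices to count the pieces and to allow fewer than $k$.

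This graph has $O(mj)$ arcs and exactly one path for each pattern of the class. Summing over the powers of two $j\le T$ gives $O(mn)$ arcs.

*Case 2: the first nonzero value is a local form of the edge $e$.* All slots meet their targets. By Lemma 3, the patterns of this class are the sums of the following independent choices:

1. For each vertex not on $e$, choose a vertex item and a matching block for each incident edge preceding $e$.
2. Jointly choose such data for both ends of $e$ and an $e$-part of target size, such that the first nonzero local form of $e$ exists and is negative.
3. For each edge $e'$ after $e$, choose an arbitrary $e'$-part of target size.

Represent each choice by parallel paths, one per option, and connect the choices in series. Each option has $O(1)$ pieces. In $E_n$, each choice has $O(1)$ options. In $E_{n,q}$, the numbers of options are $O(q^6)$, $O(q^{18})$ and $O(q^8)$, respectively.

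*Case 3: all values vanish.* Use choice 1 for every vertex, with all three incident edges.

There are $O(n)$ classes in Cases 2 and 3. Together they need $O(n^2)$ arcs for $E_n$ and $O(n^2q^8+nq^{18})=O(m^6)$ arcs for $E_{n,q}$. ∎

## 4 A Lower Bound for Models with Little Symmetry

We first remove everything that does not contribute to zero-waste patterns. Lemmas 6 and 7 apply to both families.

**Lemma 6.** *Consider a valid model of size $N$ that yields some zero-waste pattern. There is a one-cut model with at most $kN$ intermediate types, each occurring in some plan, whose plans yield exactly the zero-waste patterns yielded by the given model. No multiplicity increases. If the given model is an arcflow model, so is the new one, and it has at most $N$ intermediate types.*

*Proof.* Let $\lambda(u)$ be the largest total length of a yield of type $u$. In a zero-waste plan, every subtree of type $u$ has yield of length $\lambda(u)$. Otherwise, replacing that subtree would violate validity. Hence every cut used in a zero-waste plan preserves the total value of $\lambda$.

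Keep only these cuts and the types occurring in zero-waste plans. Every remaining plan is then zero-waste.

Next delete all types with $\lambda(u)=0$, including their cuts and their occurrences as outputs. Every plan of the resulting model extends to an old plan with the same yield, and its solution is a restriction of the old solution. Thus multiplicities do not increase.

Every cut now has at most $k$ outputs. Replace each cut with more than two outputs by a chain of cuts with two outputs, using at most $k-2$ new types that have one cut each. This induces a bijection between the solutions. The step is unnecessary for arcflow models. ∎

We call the resulting model *normalized*. Removing a subtree of type $u$ from a plan leaves a *context* of $u$. Any tree of type $u$ can be inserted into any context of $u$, and the result is a zero-waste plan.

Let $g$ and $g'$ be yields of type $u$, and let $h$ be the yield of a context of $u$. Then $\varphi_t(g+h)=\varphi_t(g'+h)=0$ for all $t$. So $g$ and $g'$ have the same number of pieces in every slot and the same values of all local forms. This justifies the following definitions.

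- $U(u)$ is the set of vertices of $\Gamma$ represented in the yields of $u$.
- The type $u$ is *balanced* if $n/3\le|U(u)|\le2n/3$.
- An edge is *open at $u$* if one of its local forms is nonzero on the yields of $u$. Otherwise it is *closed at $u$*.

**Lemma 7.** *In a normalized model, every plan contains a balanced intermediate type. Moreover, let a plan have yield $g+h$, where $g$ is the yield of a subtree of type $u$.*

*(i) If $e$ is closed at $u$, then the $e$-part of $g$ consists of one matching block for each end of $e$ in $U(u)$. The $e$-part of $h$ consists of one matching block for each end outside $U(u)$.*

*(ii) If $e$ is open at $u$ and both vertex items of $g+h$ at $e$ give it the same colour, then this colour is determined by $u$.*

*Proof.* Starting at the root, repeatedly move to a child whose yield has the most vertex items. Stop when their number is at most $2n/3$. It is then larger than $n/3>1$, so the type reached is intermediate and balanced.

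In (i), the local forms of $e$ vanish on $g$ and on $g+h$, hence also on $h$. Lemma 3 applies to both. In (ii), the local forms of every unused colour vanish on $g$, so a nonzero local form identifies the colour in use. ∎

For the rest of this section we consider $E_n$. The next lemma deals with the difficulty described in Remark 1. A solution need not determine the block below $u$, but it always leaves at most two possibilities.

**Lemma 8.** *Consider a normalized model for $E_n$. Let $e\in\delta(U(u))$ be closed at $u$, and fix a one-roll solution $y$. Over all plans with cut counts $y$ and all their subtrees of type $u$, the $e$-part of the yield of the subtree takes at most two values.*

*Proof.* For a type $w$, let $Z(w)$ be the set of $e$-parts of its yields. Call $w$ *rich* if $|Z(w)|\ge3$.

We claim that a rich type occurs at most once in any plan. Suppose that $w$ occurs twice, and take distinct $z_1,z_2,z_3\in Z(w)$. By acyclicity, the two subtrees are disjoint and can be replaced independently. Thus, for a fixed vector $z_0$, all vectors
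$$z_{ij}=z_0+z_i+z_j\qquad(1\le i,j\le3)$$
are $e$-parts of zero-waste patterns. Furthermore, $z_{ij}$ is the midpoint of $z_{ii}$ and $z_{jj}$.

By (4), the numbers $\alpha_c,\beta_c\in\{0,1\}$ are linear functions of such an $e$-part. The midpoint relations force them to agree for all $z_{ij}$. If the two ends use different colours, then all $z_{ij}$ are $0/1$ vectors, which contradicts $z_{12}=(z_{11}+z_{22})/2$ with $z_{11}\ne z_{22}$. If they use the same colour, then all $z_{ij}$ belong to the same hexagon (6). Only its centre is a midpoint of two distinct points among the seven. Hence $z_{12}=z_{13}$, again a contradiction. The claim follows.

If $u$ is not rich, the lemma is clear. Otherwise, the claim shows that $y$ determines the cut applied to every rich piece. Starting from $u$, follow these cuts until only pieces of non-rich types $w_1,\dots,w_j$ remain. This list depends only on $u$ and $y$, and the $e$-part in question lies in
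$$Z(w_1)+\dots+Z(w_j)\subseteq Z(u).$$

By Lemma 7(i), the set $Z(u)$ is contained in the six tail blocks or in the six head blocks of $e$. Either six vectors are linearly independent. Two summands with more than one element would produce a parallelogram or three collinear points among them. So at most one summand has more than one element, and that summand has two. ∎

For $x,x'\in\{1,2,3\}^r$, we call $(\mathbf 1_{x_i}-\mathbf 1_{x'_i})_{i=1}^r$ the *difference* of the pair $(x,x')$.

**Lemma 9.** *Let $\varepsilon=1/5000$. If $X,X'\subseteq\{1,2,3\}^r$ both have at least $3^r\exp(-\varepsilon r)$ elements, then at least $(5/2)^r$ pairs in $X\times X'$ have the same difference.*

*Proof.* We use the coupling method of [13], with natural logarithms. Let $x$ be uniform on $X$. Let $\tau_i$ be the total variation distance between the uniform distribution on $\{1,2,3\}$ and the conditional distribution of $x_i$ given $x_1,\dots,x_{i-1}$. Pinsker's inequality and the chain rule give
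$$2\sum_i\mathbb E\,\tau_i^2\le r\ln3-\ln|X|\le\varepsilon r .$$
By the Cauchy–Schwarz inequality, $\sum_i\mathbb E\,\tau_i\le r/100$. The same holds for a uniform element $x'$ of $X'$.

Generate $x$ and $x'$ coordinate by coordinate, each time using a maximal coupling of the two conditional distributions. Both vectors keep their uniform distributions, and the expected number of positions with $x_i\ne x_i'$ is at most $r/50$.

Let $d$ be the difference of $(x,x')$. Each coordinate of $d$ is zero or one of six other vectors. Write $H$ for entropy and $H_2$ for the binary entropy function. Subadditivity and concavity give
$$H(d)\le r\bigl(H_2(0.02)+0.02\ln6\bigr)<0.14\,r .$$
Therefore
$$H(x\mid d)\ge r(\ln3-\varepsilon-0.14)>r\ln(5/2).$$
Some value of $d$ is thus compatible with at least $(5/2)^r$ values of $x$. ∎

**Theorem 10.** *There is a constant $c_0>0$ such that the following holds for all sufficiently large even $n$. The instance $E_n$ has $m=26n$ items, stock length $L=2^{\Theta(m)}$, and an exact arcflow model of size $O(m^2)$. Every exact cut-based model for $E_n$ has size at least $2^{c_0m}$ or has a zero-waste pattern of multiplicity at least $2^{c_0m}$.*

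*Proof.* Only the last assertion remains to be shown. Consider an exact model of size $N$ in which every zero-waste pattern has multiplicity less than $(5/4)^{\eta n/2}$, and normalize it. Put $\theta=\varepsilon\eta/14$. We prove that $10nN\ge2^{\theta n}$, which implies the theorem.

A *test pattern* is obtained by choosing, for every edge $e$, a colour $c_e$ and two indices $p_e\ne p_e'$. It consists of the $n$ vertex items that agree with these colours, together with
$$\sum_e\bigl(A_e(c_e,p_e)+B_e(c_e,p'_e)\bigr).$$
Test patterns are zero-waste, so they are yields of plans. By (6), different choices give different patterns.

Say that a test pattern *passes through* $u$ if one of its plans contains $u$. By Lemma 7, every test pattern passes through a balanced type. There are at most $10nN$ intermediate types. It therefore suffices to show that at most a fraction $2^{-\theta n}$ of the test patterns passes through any fixed balanced type $u$.

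Let $O$ be the set of edges that are open at $u$.

**Case 1:** $|O|\ge\theta n$. By Lemma 7(ii), the colours on $O$ are prescribed. The fraction is at most $2^{-|O|}\le2^{-\theta n}$.

**Case 2:** $|O|<\theta n$. Put $D=\delta(U(u))\setminus O$ and $r=|D|$. By (3), we have $r\ge\eta n/2$.

Fix the colours of all edges and the indices of all edges outside $D$. There remain $6^r$ test patterns. They have a common restriction $f_0$ to the items outside the slots of $D$.

If one of them passes through $u$, write it as $g+h$, where $g$ is the yield of the subtree of type $u$. This splits $f_0$ as $g_0+h_0$. The vertex items of $g_0$ are determined by $U(u)$. By Lemma 7(i), the part of a closed edge outside $D$ belongs entirely to $g_0$ or entirely to $h_0$, as determined by $U(u)$. Each open edge has six pieces. Hence there are at most $2^{6|O|}$ possibilities for $(g_0,h_0)$.

Fix one of them. For $x\in\{1,2,3\}^D$, let $g(x)$ be $g_0$ plus, for every $e\in D$, the block of colour $c_e$ and index $x_e$ that belongs to the end in $U(u)$. Define $h(x')$ from $h_0$ in the same way, using the other ends. Set
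$$
\begin{aligned}
X&=\{x: g(x)\text{ is a yield of type }u\},\\
X'&=\{x': h(x')\text{ is the yield of a context of }u\}.
\end{aligned}
$$

Every pair $(x,x')\in X\times X'$ gives a plan with yield $g(x)+h(x')$. By (6), this yield depends only on the difference of the pair.

Suppose that both sets have at least $3^r\exp(-\varepsilon r)$ elements. Lemma 9 then provides at least $(5/2)^r$ pairs with the same difference, and hence with the same yield. Their vectors $x$ are distinct, because $x$ and the difference determine $x'$. By Lemma 8, applied to every $e\in D$, a single solution accounts for at most $2^r$ of these vectors. The common yield thus has multiplicity at least $(5/4)^r$, contrary to our assumption. Consequently,
$$\min\{|X|,|X'|\}<3^r\exp(-\varepsilon r).$$

By Lemma 7(i) and (6), the test patterns under consideration correspond to pairs in $X\times X'$ that differ in every coordinate. There are at most
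$$2^r\min\{|X|,|X'|\}<6^r\exp(-\varepsilon r)$$
such pairs. Summing over $(g_0,h_0)$ and averaging over the fixed data, we find that the fraction passing through $u$ is at most
$$2^{6\theta n}\exp(-\varepsilon\eta n/2)=2^{6\theta n}\exp(-7\theta n)\le2^{-\theta n}.$$
∎

In terms of the stock length, $E_n$ has an arcflow model of size $O(\log^2L)$, while each of its exact symmetry-free cut-based models has size $L^{\Omega(1)}$.

**Corollary 11.** *Among the instances that have an exact arcflow model of size at most $s$, the worst-case size of a smallest exact symmetry-free model is $2^{\Theta(\sqrt s)}$. This holds whether the latter is required to be an arcflow model, a one-cut model, or only a cut-based model.*

*Proof.* Combine Proposition 2 with Theorem 10 for a suitable even $n=\Theta(\sqrt s)$. ∎

**Remark 12.** The lower bound uses only that the model is valid and yields all test patterns. These contain each item at most twice. So it also applies to valid models that are only required to yield the zero-waste patterns $a\le b$, provided that all $b_i\ge2$.

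It applies as well to valid models whose continuous relaxation has the same value as that of the standard model for every $b$. Indeed, fixing the vertex items in the zero-waste face of the convex hull of all patterns gives a smaller face. For the vertex items of a test pattern $f$, this face is a product of hexagons, and $f$ is one of its extreme points. For $b=f$, the relaxation has value one. Every nonnegative real solution of (1) with $z=1$ is a convex combination of cut counts of plans [11]. Thus a convex combination of yields dominates $f$. It equals $f$ because $l^\top f=L$, and so $f$ itself is a yield.

## 5 A Comparison of Symmetry-Free Arcflow and One-Cut Models

Every arcflow model is a one-cut model with the same solutions. The second family shows that there is no efficient converse for symmetry-free models. It also covers the case where the number of pieces per roll is fixed and $m$ grows.

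**Theorem 13.** *Let $n$ be even and sufficiently large, and let $q\ge10$. The instance $E_{n,q}$ has $m=n(q^3+3q^2)$ items and at most $k=7n$ pieces per roll. It has an exact arcflow model and an exact symmetry-free one-cut model, both of size $O(m^6)$. Every exact symmetry-free arcflow model for it has size at least*
$$(q/9)^{\eta n}=(m/k)^{\Omega(k)}.$$

*Proof.* The arcflow model is given by Proposition 5. To obtain the one-cut model, we modify that construction. The graphs of Case 1 are already symmetry-free and are kept.

For each edge $e$ and colour $c$, introduce a type $w_{e,c}$ with $q$ cuts. Its $p$-th cut has the outputs $(e,c,p,+)$ and $(e,c,p,-)$. In Cases 2 and 3, an option that previously contained a matching block of colour $c$ on $e$ now contains one piece of type $w_{e,c}$ instead. Options that become identical are kept only once. By Lemma 3, the model still yields the same patterns, and its size is $O(m^6)$.

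A pattern determines its class. Within Cases 2 and 3, every option is now specified by vertex items and by complete parts of the edges not handled through the types $w_{e,c}$. So the pattern determines every option. It also determines how often each cut of $w_{e,c}$ is used, since this can be read off from its item counts. Hence the model is symmetry-free.

For the lower bound, normalize an exact symmetry-free arcflow model. This time, a test pattern is specified by a colour $c_e$ and a single index $p_e$ for each edge. It consists of the matching vertex items and two copies of each block $A_e(c_e,p_e)=B_e(c_e,p_e)$.

Fix a balanced type $u$. Let $O$ be its set of open edges and $D=\delta(U(u))\setminus O$. By Lemma 7(ii), only a fraction $q^{-|O|}$ of the colourings can occur among the test patterns passing through $u$.

Fix such a colouring and all indices outside $D$. As in the proof of Theorem 10, the pieces outside the slots of $D$ are split as $g_0+h_0$, and this split is determined except on $O$. Each open edge has two copies each of two items. There are therefore at most $9^{|O|}$ splits.

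For $x\in P^D$, put $S(x)=\sum_{e\in D}A_e(c_e,x_e)$. By Lemma 7(i), a test pattern with indices $x$ on $D$ and with the given split has subtree yield $g_0+S(x)$ and context yield $h_0+S(x)$.

Suppose this happens for two vectors $x\ne x'$. Exchanging the subtrees gives two paths with the same yield
$$g_0+h_0+S(x)+S(x').$$
These paths are different, since their portions after $u$ have different yields. This contradicts symmetry-freeness. Thus each split allows at most one of the $q^{|D|}$ vectors $x$.

By (3), we have $|O|+|D|\ge\eta n$. The fraction of test patterns passing through $u$ is therefore at most
$$(9/q)^{|O|}\,q^{-|D|}\le(9/q)^{\eta n}.$$
Every test pattern passes through a balanced type, so Lemma 6 gives the stated bound. ∎

Since $E_{n,q}$ has at most $\binom{m+k}{k}=(m/k)^{O(k)}$ patterns, this bound is also tight up to the constant in the exponent.

## 6 Conclusions

We have shown that small size and the absence of symmetry can be incompatible for exact cut-based models of the cutting stock problem. In the worst case, removing the symmetry from an arcflow model with $s$ arcs requires $2^{\Theta(\sqrt s)}$ variables. On the instances $E_n$, every such model of subexponential size represents some pattern exponentially often. Hence no reduction rule that stays within this class can remove all symmetry with only a polynomial increase in size. Moreover, general one-cut models can avoid symmetry at exponentially lower cost than arcflow models.

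Our instances are specially constructed and have large stock lengths, and the bounds do not cover formulations with additional side constraints. Two questions remain open. The first is whether the bound $(m/k)^{\Omega(k)}$ can be attained for symmetry-free one-cut models on instances that have small arcflow models. The second is how many vertices a symmetry-free arcflow graph needs when $L$ is polynomial in $m$.
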